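# Limits of Bitwise Fusion in Large-scale Aggregation of Independently Decompressed Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Many sensors observe a uniform binary source with noise level $p$ and share a total rate $\lambda$. Each message is decompressed on its own, and each source bit is estimated from the bits reproduced at its position. With Shannon-optimal codes and majority vote, the exponential decay rate of the error in $\lambda$ tends to $(1-2p)^2\ln 2$ in the large-scale limit. We construct codes and bitwise fusion rules which multiply this limit by $1/[4p(1-p)]$ for every $p$. We prove that no system of this architecture does better when $p\ge 1/20$. The architecture matches unrestricted joint decoding if and only if $p\ge(2-\sqrt2)/4\approx0.146$, and in that range we also find the exact tradeoff between collective error and individual fidelity. For $p\ge1/20$, coming within a fraction $\epsilon$ of the optimum requires a number of sensors per unit capacity which is at least exponential in $1/\epsilon$.

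PACS numbers: 89.70.-a, 02.50.-r, 64.60.-i

---

This letter concerns the price of modularity in sensing systems. A natural way to build an aggregator is to decompress every incoming message separately, and then to combine the results position by position. No decompressor can then use one sensor's message to interpret another's. Since the messages describe the same phenomenon, one expects part of the network capacity to be spent on repeating information. We ask how much of this loss is unavoidable.

Without any restriction on the aggregator this is the CEO problem. Berger, Zhang and Viswanathan found its error exponent using joint decoding [1]; see [2] for a recent refinement. Murayama and Davis introduced independent decompression followed by majority vote [3]. They obtained the large-scale decay rate $(1-2p)^2\ln2$, and a critical noise level below which a positive rate per sensor is preferable. Their later large deviation analysis located this level at $0.211$ [4]. Related gaps from the CEO bound appear in compress-and-estimate coding [5, 6]. These studies evaluate codes designed to reproduce each sensor's own observation. They do not say whether the loss comes from the architecture or from that choice of codes.

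Here we keep the architecture and optimize both the codes and the bitwise rule. The saving normally obtained by joint decoding can be packed into a single, rarely raised flag, which each decompressor recovers unaided. This removes the entire loss at high noise, at the cost of very many sensors. At low noise a loss provably remains.

We follow the notation of [3], with bits valued in $\pm1$ and brackets denoting expectation. A uniform $M$-bit source $X$ is observed by $L$ sensors. The bits $Y_\mu(a)$ differ from $X_\mu$ independently with probability $0<p<1/2$. Sensor $a$ maps $Y(a)$ to an $N_a$-bit codeword $Z(a)$, where

$$\sum_{a=1}^L N_a\le\lambda M. \tag{1}$$

The $M$-bit reproduction $\hat Y(a)$ is a function of $Z(a)$ alone. The estimate $\hat X_\mu$ is any function of the $L$ bits $\hat Y_\mu(1),\dots,\hat Y_\mu(L)$. The codes may depend on $a$, and the fusion rule on $\mu$. Writing $p_e$ for the error probability averaged over $\mu$, we define the best decay rate

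$$B_p(R)=\limsup_{\lambda\to\infty}\;-\frac1\lambda\ln\inf p_e . \tag{2}$$

The infimum is over all $M$ and all such systems with $LR\le\lambda$, so $R=0$ leaves $L$ unrestricted. Our lower bounds also hold with $\liminf$. Let $J_p$ be the corresponding quantity with $L$ unrestricted and $\hat X$ an arbitrary function of all the codewords.

Throughout, constants $c,c',\dots$ and $O(\cdot)$ terms depend only on $p$, and

$$\theta=1-2p,\qquad t=\theta^2,\qquad \kappa=\frac{t}{1-t}.$$

Put

$$\phi(x)=\int_0^x\operatorname{artanh}y\,dy=\sum_{i\ge1}\frac{x^{2i}}{2i(2i-1)},\qquad \psi(m)=\phi(m/\theta)-\phi(m).$$

Call a finitely valued random variable $m$ *admissible* if $\langle m\rangle=0$ and $|m|\le\theta$, and set

$$C[m]=\max_{0\le\alpha\le1}\;-\ln\left\langle(1+m)^\alpha(1-m)^{1-\alpha}\right\rangle .$$

Admissible variables are exactly the posterior means of $X_\mu$ given the output of a test channel applied to $Y_\mu$. Here $C[m]$ is the Chernoff information of that output about $X_\mu$, and $\langle\psi(m)\rangle$ is its mutual information with $Y_\mu$ given $X_\mu$. In this notation the theorem of [1] reads

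$$J_p=\kappa^*\ln2,\qquad \kappa^*=\sup_{m\not\equiv0}\frac{C[m]}{\langle\psi(m)\rangle}. \tag{3}$$

We establish the following three points.

(i) *For $p\ge1/20$, the optimal decay rate is*

$$B_p(0)=\kappa\ln2=\frac{(1-2p)^2}{4p(1-p)}\ln2 . \tag{4}$$

*For every $p$ we have $\kappa\ln2\le B_p(0)\le2\kappa\ln2$. Moreover, $B_p(0)=J_p$ if and only if $p\ge p_c=(2-\sqrt2)/4$, that is, $t\le1/2$.*

(ii) *For $p\ge1/20$, the optimum is approached only logarithmically in the scale. With $\Delta=\ln\ln(1/R)/\ln(1/R)$, all sufficiently small $R>0$ satisfy*

$$c\,\Delta\le 1-\frac{B_p(R)}{B_p(0)}\le c'\sqrt\Delta \tag{5}$$

*for some $c,c'>0$.*

For the third point, let $D$ be the probability that $\hat Y_\mu(a)\ne Y_\mu(a)$, averaged over $a$ and $\mu$. We call $L(1-2D)^2/(2\lambda\ln2)$ the *fidelity* of the system. It is at most $1$ by the Shannon bound, and it tends to $1$ for Shannon-optimal codes as $R\to0$.

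(iii) *For $p\ge p_c$ and $0\le\gamma<1$, the best decay rate among systems with fidelity at least $\gamma$ and unrestricted $L$ is*

$$\left[\gamma t+(1-\gamma)\kappa\right]\ln2 . \tag{6}$$

Thus the value $t\ln2$ of [3] is one end of an exact tradeoff, whose other end is the CEO limit. The improvement grows as the noise decreases. At $p=0.1$, equation (4) gives $1.23$, while the exponent of [4], optimized over $R$, is about $0.52$.

We begin with the construction. It combines the binning principle behind (3) with signaling by rare events. The latter idea is familiar from capacity per unit cost [7], censoring sensors [8] and one-bit distributed simulation [9].

Take a large integer $k$, and consider one block of $n=k^4$ bits. Set

$$T=k^2\left(\theta k-\sqrt{14\ln k}\right),\qquad K=\left\lfloor k^{-7}e^{T^2/2n}\right\rfloor .$$

For words $u_1,\dots,u_K\in\{\pm1\}^n$, let $A_j=\{y:u_j\cdot y\ge k^3\}$ and $A=\bigcup_jA_j$. A sensor will report only whether its block lies in $A$. It does not pay for the index $j$.

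Write $\delta=P(Y\in A)$ and $\delta_0=P(Y\in A_j)$. The usual binomial estimates give

$$\frac{e^{-n\phi(1/k)}}{n+1}\le\delta_0\le e^{-k^2/2},\qquad n\phi(1/k)=\frac{k^2}{2}+O(1).$$

To choose the words, fix $1\le w\le n$, and obtain $X'$ from $X$ by flipping a uniformly random set of $w$ coordinates. Let $\hat\jmath$ be the first index $j$ with $\max(u_j\cdot X,u_j\cdot X')\ge T$, or $1$ if there is none. Define

$$\pi_w=\frac1K\sum_jP(\hat\jmath\ne j\mid Y\in A_j).$$

Draw the words independently and uniformly. Given $Y\in A_j$, Hoeffding's inequality bounds the probability of $u_j\cdot X<T$ by $k^{-7}$. Each other word passes the threshold with probability at most $2e^{-T^2/2n}$. Hence $\sum_w\pi_w$ has mean at most $3k^{-3}$, and we can fix words with $\pi_w\le k^{-2}$ for every $w$.

The events $\{Y\in A_j,\ \hat\jmath=j\}$ are disjoint, so $(1-k^{-2})K\delta_0\le\delta\le K\delta_0$. Therefore

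$$\ln(1/\delta)=\tfrac12(1-t)k^2+O\left(k\sqrt{\ln k}\right). \tag{7}$$

The factor $1-t$ is the source of the improvement.

We next check that omitting $j$ loses almost no distinguishing power. Let $q(x)=P(Y\in A\mid X=x)$ and

$$E_w=\tfrac12\left\langle\left(\sqrt{q(X)}-\sqrt{q(X')}\right)^2\right\rangle .$$

For any real $v$ and positive $q,q'$,

$$\tfrac12\left(\sqrt q-\sqrt{q'}\right)^2\ge\frac{(q-q')^2}{4(q+q')}\ge\frac v2(q-q')-\frac{v^2}4(q+q').$$

Choose $\mu$ uniformly among the flipped coordinates, and take $v=(\theta/k)\,u_{\hat\jmath\mu}X_\mu$. Exchanging $X$ and $X'$ preserves the joint law and reverses the sign of $v$. Thus

$$E_w\ge\langle v\,1_A(Y)\rangle-\frac{t\delta}{2k^2}.$$

If $\hat\jmath$ were replaced by the first $j$ with $Y\in A_j$, the first term would be at least $t\delta/k^2$, since $\mu$ is uniform and independent of $(X,Y)$. On $Y\in A$, the two indices differ with total probability at most $K\delta_0\pi_w\le2\delta/k^2$. It follows that

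$$E_w\ge\frac{t\delta}{2k^2}-\frac{4\delta}{k^3}\qquad(1\le w\le n). \tag{8}$$

Now divide the $M$ positions into blocks of length $n$. Assign to each sensor the image of $A$ under one of the $2^nn!$ symmetries of the cube, using all symmetries equally often. For each block, the sensor raises a flag if its observation lies in its set.

A sensor's flags are independent Bernoulli variables of mean $\delta$. Their entropy per flag is less than $\delta\ln(e/\delta)$ nats, so they can be compressed at the common rate

$$R_k=\frac{\delta\ln(e/\delta)}{n\ln2}.$$

For fixed $L$, the probability that any compression fails tends to zero as $M\to\infty$. We take $L$ to be the largest multiple of $2^nn!$ not exceeding $\lambda/R_k$. Each decompressor copies a flag to all $n$ positions of its block. From the $L$ flags which it receives, position $\mu$ computes the most likely source block and outputs its own coordinate.

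For two source blocks, one flag has Bhattacharyya coefficient at most $\exp[-\frac12(\sqrt q-\sqrt{q'})^2]$, where $q,q'$ are its two probabilities of being raised. The symmetries act transitively on pairs at distance $w$, so the product over sensors is at most $e^{-LE_w}$. The union bound gives $\inf p_e\le2^n\exp(-L\min_wE_w)$. By (7) and (8),

$$B_p(R_k)\ge\frac{\min_wE_w}{R_k}\ge\kappa\ln2\left[1-O\left(\frac{\sqrt{\ln k}}k\right)\right]. \tag{9}$$

The function $B_p$ is nonincreasing, and $R_k\ge e^{-k^2}$ for large $k$. Taking $k=\lfloor\sqrt{\ln(1/R)}\rfloor$ yields $B_p(R)\ge\kappa\ln2\,[1-O(\sqrt\Delta)]$. In particular, $B_p(0)\ge\kappa\ln2$ for every $p$.

We now turn to arbitrary systems. The first step is to split the capacity into a useful part and a wasted part. Fix a sensor and omit its label. Let $Y^r$, $0\le r\le1$, be a copy of $Y$ passed through a binary symmetric channel with correlation $r$. Couple these copies as a Markov chain, in which lowering $r$ adds independent noise. We may identify $Y^\theta$ with $X$.

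With $\setminus\mu$ denoting all coordinates other than $\mu$, define

$$s_r=\langle Y_\mu\mid\hat Y_\mu,Y^r_{\setminus\mu}\rangle,\qquad f(r)=\langle s_r^2\rangle,\qquad m=\theta s_\theta .$$

The process $s_r$ is a martingale in increasing $r$, so $f$ is nondecreasing. Also $m=\langle X_\mu\mid\hat Y_\mu,X_{\setminus\mu}\rangle$, and $m$ is admissible conditionally on $X_{\setminus\mu}$. Let $G$ be the average over $X_{\setminus\mu}$ of the conditional value of $C[m]$, and put

$$U=\langle\psi(m)\rangle,\qquad W=\int_0^\theta rf(r)\,dr+\int_\theta^1r\,[f(r)-f(\theta)]\,dr. \tag{10}$$

For any quantity $F$ depending on $(a,\mu)$, write $\overline F=(\lambda M)^{-1}\sum_{a,\mu}F$. We claim that

$$\overline U+\overline W\le\ln2 . \tag{11}$$

The proof uses the area identity of coding theory [10]. Put $\sigma_r=\langle Y_\mu\mid Z,Y^r_{\setminus\mu}\rangle$. Then $I(Z;Y^r_\mu\mid Y^r_{\setminus\mu})=\langle\phi(r\sigma_r)\rangle$. Differentiating $I(Z;Y^r)$ with respect to the correlation of each coordinate in turn gives

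$$N\ln2\ge I(Z;Y)=\sum_\mu\int_0^1\langle\sigma_r\operatorname{artanh}(r\sigma_r)\rangle\,dr .$$

Since $\hat Y_\mu$ is a function of $Z$, Jensen's inequality lets us replace $\sigma_r$ by $s_r$ in a lower bound. The function $s\operatorname{artanh}(rs)-rs^2$ is nonnegative and convex in $s$. Hence the integrand is at least $rf(r)$, and for $r\ge\theta$ it is at least

$$\langle s_\theta\operatorname{artanh}(rs_\theta)\rangle+r\,[f(r)-f(\theta)].$$

The first term integrates over $[\theta,1]$ to $U$. Summing over sensors and using (1) proves (11).

The error probability is bounded by the change of measure of [11]. Reveal $X_{\setminus\mu}$ to the fusion rule at $\mu$. It must then test between two product laws $P_\pm$, with log-likelihood ratio $\Lambda=2\sum_a\operatorname{artanh}m_a$.

Choose $\alpha$ to minimize the total mass of $P_+^\alpha P_-^{1-\alpha}$. This mass is at least $\exp(-\sum_aC[m_a])$. Under the normalized measure, $\Lambda$ has mean zero and independent summands. Since $|m_a|\le\theta<1$, its variance satisfies $V\le c\sum_a\langle m_a^2\mid X_{\setminus\mu}\rangle$. Using $\min(P_+,P_-)\ge P_+^\alpha P_-^{1-\alpha}e^{-|\Lambda|}$ and Jensen's inequality, the conditional error is at least

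$$\tfrac12\exp\Big(-\sum_aC[m_a]-\sqrt V\Big).$$

Average over $\mu$ and $X_{\setminus\mu}$, again using Jensen's inequality. As $m^2\le2\kappa\psi(m)$, the average of $V$ is $O(\lambda)$ by (11). Uniformly over all systems, we obtain

$$-\frac1\lambda\ln p_e\le\overline G+O(\lambda^{-1/2}). \tag{12}$$

It remains to compare $G$ with $U+W$. We need three inequalities for an admissible $m$. Write $m=\tanh u$, $y=\sqrt{1-m^2}$ and $z=2\alpha-1$, so that $(1+m)^\alpha(1-m)^{1-\alpha}=ye^{zu}$. Note that

$$\kappa\psi(m)=\sum_{i\ge1}\frac{1+t^{-1}+\dots+t^{1-i}}{2i(2i-1)}\,m^{2i}\ge\frac{mu}2 . \tag{13}$$

First, Jensen's inequality bounds $-\ln\langle ye^{zu}\rangle$ both by $2(1-\alpha)\langle(1+m)u\rangle$ and by $-2\alpha\langle(1-m)u\rangle$. Averaging these bounds with weights $\alpha$ and $1-\alpha$ gives $C[m]\le\langle mu\rangle$. Thus $\kappa^*\le2\kappa$, and $B_p(0)\le J_p\le2\kappa\ln2$.

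Second, we show that

$$C[m]\le\kappa\langle\psi(m)\rangle\qquad(t\le1/2). \tag{14}$$

In this range the numerators in (13) are at least $2^i-1\ge2i-1$, so $\kappa\psi(m)\ge-\ln y$. Put $g=\sinh(zu)/\sinh u$. Since $y^2\ge1/2$ and $|u|\ge|m|$,

$$ye^{zu}=y\cosh(zu)+mg\ge y+\tfrac14z^2m^2+mg .$$

Both $g$ and $y$ are even in $u$. For $u>0$,

$$\left|\frac{dg}{du}\right|=\frac{1-z^2}{\sinh^2u}\left|\int_0^u\sinh(zv)\sinh v\,dv\right|\le\frac{|z|}3\sinh u\le\frac{2|z|}3\left|\frac{dy}{du}\right| .$$

Because $\langle m\rangle=0$, this implies $|\langle mg\rangle|\le\frac23|z|\sqrt{\langle m^2\rangle\operatorname{Var}y}$. Completing the square,

$$\langle ye^{zu}\rangle\ge\langle y\rangle-\tfrac49\operatorname{Var}y\ge e^{\langle\ln y\rangle}.$$

The last step uses the Cartwright–Field inequality [12], which gives $\langle y\rangle-e^{\langle\ln y\rangle}\ge\frac12\operatorname{Var}y$ for $0<y\le1$. This proves (14).

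Conversely, let $m=\pm x$ with equal probabilities. Then

$$C[m]-\kappa\langle\psi(m)\rangle=\frac{2-t^{-1}}{12}x^4+O(x^6). \tag{15}$$

Hence $\kappa^*=\kappa$ for $t\le1/2$, while $\kappa^*>\kappa$ for $t>1/2$.

Third, for any $t$, we show that the excess of $C[m]$ over $\kappa\langle\psi(m)\rangle$ is at most quadratic in $\langle|m|\rangle$. With $h=m/u$, define

$$\eta(m)=\max_{|z|\le1}\left(1+zm-ye^{zu}\right)=1-h+h\ln(h/y).$$

This is the largest defect in Young's inequality [13]. It is even, convex as a maximum of convex functions of $m$, and zero at $m=0$.

Apply Hoeffding's lemma to a variable with values $\pm u$ and mean $u(h-1)/m=1-1/h$. Its exponential has mean $h/y$, so $\ln(h/y)\le1-1/h+u^2/2$. Therefore $\eta(m)\le mu/2$. By (13), the quantity $H=1-e^{-C[m]}$ satisfies

$$H\le\langle\eta(m)\rangle\le\kappa\langle\psi(m)\rangle .$$

Convexity of $\eta$ and the bound $ye^{zu}\ge1-|m|$ also give $H\le H_0\langle|m|\rangle/\theta\le H_0$, where $H_0=\min\{\eta(\theta),\theta\}$. Since $[-\ln(1-H)-H]/H^2$ is increasing,

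$$C[m]\le\kappa\langle\psi(m)\rangle+\chi(\theta)\langle|m|\rangle^2,\qquad\chi(\theta)=\frac{-\ln(1-H_0)-H_0}{\theta^2}. \tag{16}$$

The function $\chi$ is nondecreasing, because $H_0$ and $H_0/\theta$ are.

So far we have not used the fact that a position receives just one bit from each sensor. We use it now to charge the excess in (16) to the waste $W$. Put

$$b_r=\langle\hat Y_\mu\mid Y^r_{\setminus\mu}\rangle,\qquad d_r=\langle\hat Y_\mu Y_\mu\mid Y^r_{\setminus\mu}\rangle .$$

Bayes' rule gives $s_r=\hat Y_\mu d_r/(1+\hat Y_\mu b_r)$. With the convention $0/0=0$, it follows that

$$f(r)=\left\langle\frac{d_r^2}{1-b_r^2}\right\rangle\ge\langle d_r^2\rangle,\qquad\big\langle|m|\;\big|\;X_{\setminus\mu}\big\rangle=\theta|d_\theta| .$$

The function

$$\frac{d^2}{1-b^2}-\frac{d^2}4=\frac{d^2}{16/(3+b^2)-4}$$

is jointly convex, since its denominator is positive and concave for $|b|<1$. As $(b_r,d_r)$ is a martingale, $f(r)-\frac14\langle d_r^2\rangle$ is nondecreasing.

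On the other hand, the Fourier expansion on the cube gives $\langle d_r^2\rangle=\sum_{i\ge1}\nu_ir^{2i-2}$ with $\nu_i\ge0$. Inserting these facts into (10),

$$W\ge\int_0^\theta r\langle d_r^2\rangle\,dr+\frac14\int_\theta^1r\left[\langle d_r^2\rangle-\langle d_\theta^2\rangle\right]dr=\frac18\sum_i\nu_it^i\left(\frac{3+t^{-i}}i-\frac1\kappa\right).$$

The tangent to $e^x$ at $x=1.6$ shows that $3+e^x\ge4.95x$ for $x\ge0$. Taking $x=i\ln(1/t)$, we find

$$\kappa W\ge\beta(\theta)\,t\langle d_\theta^2\rangle,\qquad\beta(\theta)=\frac{4.95\,\kappa\ln(1/t)-1}8 .$$

The function $\beta$ is increasing, and positive for $t\ge1/2$. Together with (16), this gives

$$G\le\kappa\left(U+\frac{\chi(\theta)}{\beta(\theta)}\,W\right)\qquad(t\ge1/2). \tag{17}$$

Direct evaluation gives $\eta(0.85)<0.5$ and $\eta(0.9)<0.6$. Consequently

$$\chi(0.85)<0.27<0.30<\beta(1/\sqrt2),\qquad\chi(0.9)<0.391<0.398<\beta(0.85).$$

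By monotonicity, $\chi/\beta<0.99$ throughout $1/\sqrt2\le\theta\le0.9$. For smaller $\theta$ we have (14). Thus $G\le\kappa(U+0.99W)$ whenever $p\ge1/20$. Writing $\omega=\ln2-\overline U$, so that $\omega\ge\overline W\ge0$ by (11), we conclude that

$$\overline G\le\kappa\,(\ln2-0.01\,\omega)\qquad(p\ge1/20). \tag{18}$$

Equations (9), (12) and (18) prove (4). They also give $B_p(0)=J_p$ for $t\le1/2$.

For any $t>1/2$, we have $G\le\kappa^*U$ as well as (17). Average these inequalities, giving (17) a small positive weight. Since $\kappa<\kappa^*$, the resulting coefficients of $U$ and $W$ are both strictly below $\kappa^*$. By (11) and (12), $B_p(0)<J_p$. This completes the proof of (i).

Next we prove the left inequality of (5); the right one follows from (9) and (4). By (10), a small waste forces $f$ to resemble a step at $r=\theta$. We show that such a step is possible only when one value of $\hat Y_\mu$ is conditionally very unlikely.

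Let $r_1=(1+\theta)/2$ and $0<r\le\theta$. For each possible value $\hat y$ of $\hat Y_\mu$, put

$$Q(x)=P(\hat Y_\mu=\hat y\mid Y^r_{\setminus\mu}=x),$$

and let $s(x)$ be the corresponding value of $s_r$. A superscript $i$ will denote evaluation with $x_i$ flipped. Both $Q$ and $Qs$ obey the heat equation $r\partial_rF=\frac12\sum_i(F-F^i)$. Differentiating $f=\sum_{\hat y}\langle Qs^2\rangle_x$, with $x$ uniform, gives

$$rf'(r)=\frac12\sum_{\hat y}\Big\langle\sum_iQ^i(s^i-s)^2\Big\rangle_x . \tag{19}$$

We estimate this sum by the subgaussian argument used for level-one and Fisher information inequalities [14, 15]. Given $x$, the coordinates of $Y^{r_1}_{\setminus\mu}$ are independent. Flipping $x_i$ multiplies their law by a factor $1+\xi_i$. The $\xi_i$ are independent with mean zero, and $1/c\le1+\xi_i\le c$.

Let $\langle\cdot\rangle_*$ denote expectation given both $x$ and $\hat y$. Then

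$$Q^i\ge Q/c,\qquad Q^i(s^i-s)=Q\,\langle(s_{r_1}-s)\,\xi_i\rangle_* .$$

For any unit vector $v$, Hoeffding's inequality gives $\langle e^{(v\cdot\xi)^2/c'}\mid x\rangle\le e$ for a suitable $c'$. Conditioning on $\hat y$ multiplies probabilities by at most $1/Q$. Jensen's inequality therefore yields $\langle(v\cdot\xi)^2\rangle_*\le c'\ln(e/Q)$. By Cauchy–Schwarz, followed by maximization over $v$,

$$\sum_iQ^i(s^i-s)^2\le cc'\,Q\ln(e/Q)\,\langle(s_{r_1}-s)^2\rangle_* .$$

Set $\ell=\ln(e/R^2)$. If $Q\ge R^2$, the logarithm is at most $\ell$. Otherwise $Q\ln(e/Q)\le\ell R^2$, and the conditional variance is at most $1$. There are at most two values of $\hat y$, so (19) gives

$$rf'(r)\le c_1\ell\,[f(r_1)-f(r)+2R^2].$$

Sum this over $(a,\mu)$ and use $L/\lambda\le1/R$. The function $\zeta(r)=\overline f(r_1)-\overline f(r)+2R$ then satisfies $-r\zeta'\le c_1\ell\,\zeta$. Hence

$$\zeta(r)\le\zeta(\theta)\,(\theta/r)^{c_1\ell}. \tag{20}$$

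Suppose that $R$ is small and $\omega\le\ell^{-1/2}$. Since $U\le f(\theta)\ln2$, we have $\overline f(\theta)\ge1/2$. The part $[r_1,1]$ of the second integral in (10) shows that $\zeta(\theta)=O(\ell^{-1/2})$. By (20), we have $\zeta(r)\le1/4$, and so $\overline f(r)\ge1/4$, on the interval

$$\theta\,\ell^{-1/(4c_1\ell)}\le r\le\theta .$$

The first integral in (10) now gives $\omega\ge\overline W\ge c_2(\ln\ell)/\ell$. The same lower bound on $\omega$ is immediate if $\omega>\ell^{-1/2}$. Substituting it into (18) and (12) proves (ii).

Finally, we prove (iii). We have $f(r)\ge f(0)\ge d_0^2$, and the ordinary average of $d_0$ over $(a,\mu)$ is $1-2D$. For a system of fidelity at least $\gamma$, it follows that

$$\overline W\ge\frac t2\,\frac L\lambda(1-2D)^2\ge\gamma t\ln2 .$$

By (11), (12) and (14), the decay rate is at most $\kappa(1-\gamma t)\ln2$, which equals (6).

To approach this value, fix $\gamma<\gamma'<1$. Give capacity $(1-\gamma')\lambda$ to the flag sensors constructed above. Give the rest to ordinary sensors of a small rate $R'$ and distortion $D'$. By the rate-distortion theorem we can arrange that $(1-2D')^2/R'\to2\ln2$ as $R'\to0$.

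Let each ordinary sensor apply an independent random symmetry of the cube before encoding, which its decompressor undoes. Averaged over these symmetries, their bits at position $\mu$ are independent noisy copies of $X_\mu$ with correlation $\theta(1-2D')$. Include these bits in the likelihood of the block. For any two blocks differing at $\mu$, each ordinary sensor multiplies the Bhattacharyya coefficient by $[1-t(1-2D')^2]^{1/2}$. These sensors thus add $\gamma't\ln2$ to the decay rate as $R'\to0$. Some fixed choice of symmetries does at least as well as the average, and has the same distortion.

At fixed $k$, the flag sensors number $O(\lambda/R_k)$. As $R'\to0$, this is negligible beside the total correlation $(\gamma'\lambda/R')(1-2D')$ of the ordinary sensors, and hence beside their number. The fidelity therefore tends to $\gamma'$. Letting $R'\to0$, then $k\to\infty$, and then $\gamma'\to\gamma$ proves (6).

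These results separate the cost of the architecture from the cost of the codes. For $p\ge p_c$, independent decompression with bitwise fusion loses nothing in the decay rate. The factor $4p(1-p)$ lost in [3] is the price of asking every reproduction to meet the Shannon bound. Below $p_c$ the architecture itself causes a loss. For all $p\ge1/20$, no positive rate per sensor is optimal, so the transition at $p=0.211$ in [4] disappears once the codes and the fusion rule are optimized.

What modularity does cost at high noise is scale. For $p\ge p_c$, joint decoding with the test channel of (15) comes within a fraction $\epsilon$ of the optimum using $L/\lambda=O(1/\epsilon)$. By (5), bitwise fusion needs at least $\exp[c\,\epsilon^{-1}\ln(1/\epsilon)]$ sensors per unit capacity, and $\exp[c'\epsilon^{-2}\ln(1/\epsilon)]$ suffice. We have not determined the correct power of $\epsilon$, nor whether (4) continues to hold for $p<1/20$.

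---

[1] T. Berger, Z. Zhang and H. Viswanathan, IEEE Trans. Inf. Theory **42**, 887 (1996).

[2] D. Seo, S. H. Lim and Y. Kim, *A context-aware CEO problem*, arXiv:2310.02537.

[3] T. Murayama and P. Davis, EPL **87**, 48003 (2009); arXiv:0812.2726.

[4] T. Murayama and P. Davis, *A large deviations result for aggregation of independent noisy observations*, arXiv:1102.2946.

[5] R. Song, S. Rini, A. Kipnis and A. J. Goldsmith, *Optimal rate allocation in mismatched multiterminal source coding*, arXiv:1605.03755.

[6] A. Kipnis, S. Rini and A. J. Goldsmith, IEEE Trans. Inf. Theory **67**, 2910 (2021).

[7] S. Verdú, IEEE Trans. Inf. Theory **36**, 1019 (1990).

[8] C. Rago, P. Willett and Y. Bar-Shalom, IEEE Trans. Aerosp. Electron. Syst. **32**, 554 (1996).

[9] J. Acharya, C. L. Canonne and H. Tyagi, IEEE Trans. Inf. Theory **66**, 7856 (2020).

[10] C. Méasson, A. Montanari, T. Richardson and R. Urbanke, IEEE Trans. Inf. Theory **55**, 4793 (2009).

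[11] C. E. Shannon, R. G. Gallager and E. R. Berlekamp, Inf. Control **10**, 65 (1967).

[12] D. I. Cartwright and M. J. Field, Proc. Amer. Math. Soc. **71**, 36 (1978).

[13] M. Tominaga, Sci. Math. Japon. **55**, 583 (2002).

[14] M. Talagrand, Combinatorica **16**, 243 (1996).

[15] L. P. Barnes, Y. Han and A. Özgür, *Lower bounds for learning distributions under communication constraints via Fisher information*, arXiv:1902.02890.
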